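# N-Learners Problem: The Error Floor of Closed Fusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $N$ learners are trained on independent samples of $m$ examples each. A *closed fuser* labels a point from their outputs at that point, without seeing their samples or hypotheses. We ask whether, for fixed $m$, enough learners can make the worst-case error arbitrarily small. For three problems on infinite domains, we prove lower bounds that hold for every $N$, all learners with finite output alphabets, and every fusion rule.

First, suppose that the distribution may be restricted along with the concept, as in partial concept classes. We exhibit a noise-free problem of VC dimension one whose best achievable error lies between $\frac12\sin^2\frac{\pi}{2m+2}$ and $\sin^2\frac{\pi}{2m+2}$. A majority vote of enough suitably designed learners achieves $O(d^2\log^4m/m^2)$ on every noise-free problem of VC dimension $d$ on a countable domain. In the worst case over these problems, with $d$ fixed, no fuser therefore improves on voting by more than a polylogarithmic factor.

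Second, for halfplanes under arbitrary distributions, with point-dependent label noise of rate at most $\eta$, the error is at least $\eta/(6(4m+1)^6)$. Third, for noise-free halfspaces in $\Re^3$ under arbitrary distributions, it is at least $4^{-m-3}$.

**Keywords and Phrases:** N-learners problem, closed fusion, Jury Theorem, partial concepts, bounded noise, Ramsey theory.

## 1. INTRODUCTION

Many decisions are made by polling sources that each have limited experience. A panel of physicians may be asked about one patient, or a network of sensors about one object. It is often much easier to add sources than to pool their records. Condorcet's Jury Theorem suggests that enough sources can make up for the limitations of each.

Rao, Oblow, Glover and Liepins [15] brought this idea into Valiant's model of learning [19]. In their *closed fusion*, the fuser receives the outputs of $N$ learners, but not their examples or hypotheses. They used the Jury Theorem to design threshold rules intended to raise the confidence of the composite system. They ended by asking how to minimize its error of misclassification.

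We study that question with the learners and the fuser both open to design. Each learner has $m$ examples, and the number of learners is unlimited. We call the infimum of the worst-case error the *floor* of the learning problem. For some problems the floor is zero even when $m=1$ (Example 3.1).

We consider three formulations:

(a) **Restricted Distributions:** Here the admissible distributions may depend on the target concept. For one noise-free problem of VC dimension one, we determine the floor within a factor of two for every $m$ (Theorem 2). It has order $1/m^2$. Voting attains this order, up to logarithms, for every noise-free problem of fixed VC dimension on a countable domain (Theorem 1). In the worst case, infinitely many learners with $m$ examples each are thus worth about one learner with $m^2$ examples.

(b) **Bounded Noise:** For halfplanes, with arbitrary distributions and point-dependent noise of rate at most $\eta$, the floor is $\Omega(\eta/m^6)$ (Theorem 3). For fixed $\eta>0$, the sample size per learner must therefore grow polynomially in $1/\epsilon$ to reach error $\epsilon$.

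(c) **Valiant's Model:** For halfspaces in $\Re^3$, with arbitrary distributions and no noise, the floor is at least $4^{-m-3}$ (Theorem 4). Hence no fixed sample size suffices for all precisions.

All three lower bounds allow nonlinear and randomized fusers that see the test point and hold a bounded dialogue with the learners. The hard distribution may depend on the system, and in particular on $N$.

Earlier work addresses neighboring questions. Predd, Kulkarni and Poor [14] show that fusing one-example learners can be consistent for each fixed distribution on $\Re^k$. Our results rule out a guarantee that is uniform over distributions. In the population model of Kearns and Seung [9], the combiner sees entire hypotheses. The majority of three consistent learners attains the optimal single-learner rate $O(d/m)$ [1,16], and a $1/m^2$ term occurs in upper bounds for averaging smooth estimators [21]. Konstantinov et al. [10] prove a floor when a fraction of the sources is corrupted. Feldman and Ghazi [6] separate queries on $k$ and $k+1$ examples, using a class whose dimension grows with $k$. We know of no earlier floor against all fusers when the learners are honest and $m$ is arbitrarily large compared with the dimension.

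Two ingredients of our lower bounds come from elsewhere. Ramsey theory reduces arbitrary algorithms to algorithms that see only relations among their inputs, as in the work of Alon et al. on privacy [3]. Uhrig's pulse sequence for protecting a quantum bit [18], shown to be universal by Yang and Liu [20], supplies two opposite labelings that $m$ examples cannot distinguish. This is a continuous counterpart of the problem of reconstructing a word from its subsequences [5].

The additional difficulty in fusion is that all learners share the test point and can measure its position. Our constructions hide its label for a set of positions of positive probability.

Section 2 formulates the problem, and Section 3 describes what simple fusers achieve. Section 4 reduces lower bounds to a comparison of samples. Restricted distributions are treated in Section 5 and halfspaces in Section 6. Two algebraic lemmas are proved in Appendix A.

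## 2. CLOSED FUSION PROBLEM

A *task* on a domain $X$ consists of a distribution $P_X$, a target concept $c:X\to\{-1,+1\}$, and a noise rate $\eta(x)<1/2$ at each point. An *example* $\langle x,y\rangle$ has $x$ drawn from $P_X$, and $y=-c(x)$ with probability $\eta(x)$ and $y=c(x)$ otherwise. An *$m$-sample* consists of $m$ independent examples. A *learning problem* $\mathcal P$ is a set of tasks. It is *noise-free* if all its noise rates are zero.

A finite set is *shattered* by $\mathcal P$ if each of its labelings is given by the target of some task whose support contains the set. The *VC dimension* of $\mathcal P$ is the largest size of a shattered set. This is the VC dimension of the partial concepts obtained by restricting each target to the support of its distribution [2]. When all distributions are allowed, it is the usual VC dimension.

A *closed system* consists of a finite alphabet $\Sigma$, learners $L_1,\ldots,L_N$, and a fuser $F$. Each $L_i$ receives its own independent $m$-sample and produces $h_i:X\to\Sigma$. The learners and the fuser may use independent random choices. The *error* of the system on a task is

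$$Prob\,[F(x,h_1(x),\ldots,h_N(x))\ne c(x)],$$

where the probability includes the samples, the random choices, and a fresh point $x$ from $P_X$. We assume the usual measurability conditions. Define

$$R(\mathcal P,m,N)=\inf_{\text{systems}}\ \sup_{\text{tasks in }\mathcal P}\text{error},
\qquad R(\mathcal P,m)=\inf_N R(\mathcal P,m,N). \tag{2.1}$$

The second quantity is the *floor*. A system with precision $\epsilon$ and confidence $1-\delta$ on all tasks must satisfy $\epsilon+\delta\ge R(\mathcal P,m)$.

The first infimum includes all finite alphabets, so it also covers dialogues of any fixed finite number of bits. Each learner fixes its random choices and outputs the table of its replies to all possible histories. The fuser then simulates the dialogue, including any random bits that it would have broadcast.

## 3. SIMPLE FUSERS

We begin with a case in which the one-sided learners of [15] leave no floor.

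**Example 3.1.** *Half-lines:*

Let the positive points form a half-line $[b,\infty)$, with no noise, and let $m=1$. A learner votes $+1$ at $x$ exactly when its example is positive and is at most $x$. The fuser outputs $+1$ if any learner does. An error requires $x$ to be the unique smallest positive point among $N+1$ independent points. Hence the error is at most $1/(N+1)$.

For general problems, voting gives a quadratic gain. The proof combines the analysis of boosting [7] with Chebyshev polynomials. A similar gain occurs in quantum learning [17].

**Theorem 1.** *Let $\mathcal P$ be a noise-free problem of VC dimension $d\ge1$ on a countable domain, and let $0<\epsilon<1/2$. There is a binary learner using $O(d\,\epsilon^{-1/2}\log^2(1/\epsilon))$ examples such that the majority of sufficiently many independent copies has error at most $\epsilon$ on every task. Consequently, for $m\ge2$,*

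$$R(\mathcal P,m)=O\!\left(\frac{d^2\log^4m}{m^2}\right).$$

**Proof:** We use the one-inclusion predictor [8], in its version for partial concepts [2]. Given $k$ examples from any distribution supported within the support of a task and labeled by its target, this predictor has expected error at most $d/(k+1)$. For $k=16d$, its error is at most $1/8$ with probability at least $1/2$.

Put $\alpha=\epsilon/10$, $n=\lceil\log_{5/4}(1/\alpha)\rceil$ and $\beta=2^{-n(nk+1)}$. Train $n$ such predictors on independent $k$-samples from the task. Let $g$ be their majority and $e(g)$ its error. We claim that

$$Prob\,[e(g)\le\alpha]\ge\beta. \tag{3.1}$$

Let $n_j(x)$ count the mistakes of the first $j$ predictors at $x$, and let $D_j$ be the distribution proportional to $2^{n_j(x)}P_X(x)$. Since $D_j\le2^nP_X$, the next predictor has $D_j$-error at most $1/8$ with conditional probability at least $2^{-nk}/2$. In that case the mean of $2^{n_j(x)}$ grows by a factor of at most $9/8$. If this happens at every step, then $e(g)\le(9/8)^n2^{-n/2}\le\alpha$. This proves (3.1).

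Let $T_r$ be the Chebyshev polynomial of degree $r$, and put

$$q(e)=\left(\frac{T_r(1+2\alpha-e)}{T_r(1+\alpha)}\right)^2=\sum_{j=0}^{2r}q_je^j.$$

Then $q\ge1$ on $[0,\alpha]$. Since $T_r(1+\alpha)\ge\frac12(1+\sqrt{2\alpha})^r$, some $r=O(d\,\alpha^{-1/2}\log^2(1/\alpha))$ gives $q\le\alpha\beta$ on $[2\alpha,1]$. Writing $A=E[q(e(g))]$, we obtain

$$A\ge\beta,\qquad E[q(e(g))\,e(g)]\le2\alpha A+\alpha\beta\le3\alpha A.$$

By Markov's inequality, outside a set of points of probability $9\alpha$, the hypotheses that err at $x$ carry at most one third of the weight $A$. For such $x$,

$$c(x)\,E[q(e(g))\,g(x)]\ge\beta/3.$$

The learner takes $2r$ further examples and computes

$$\hat q=\sum_jq_j\,\mathbf 1[g\text{ errs on each of the first }j\text{ of them}].$$

Given $g$, this has mean $q(e(g))$, and its absolute value is at most $\Lambda=\sum_j|q_j|$. The learner outputs $g$ times a random sign of mean $\hat q/\Lambda$. By Hoeffding's inequality, the majority has error at most $9\alpha+\exp(-N\beta^2/(18\Lambda^2))$. This is at most $\epsilon$ for large $N$. QED

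## 4. COMPARISON OF SAMPLES

With many learners, a fuser can estimate any finite collection of bounded statistics of an $m$-sample to any precision. These statistics may depend on the identities of the points. We first remove that dependence.

We use two kinds of finite *patterns*.

(i) A *graph pattern* is a graph with a linear order on its vertices. Here $X$ is the vertex set of the disjoint union of all finite graphs. A *placement* is an isomorphism of the graph onto an induced subgraph of $X$.

(ii) A *plane pattern* is a set with two linear orders. Here $X$ contains the grid $\{3,9,27,\ldots\}^2$. A *placement* maps the set into this grid so that the two coordinates give the two orders.

A *source* is a probability space whose points carry target labels, noise rates, and relations under which finitely many independent points almost surely form a pattern. It is *admissible* for $\mathcal P$ if, almost surely, every placement of finitely many independent points gives a task of $\mathcal P$. This task has the uniform distribution on the placed points, with their labels and noise rates.

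The *view* of a test point $x$ and a sample $\langle z_1,y_1\rangle,\ldots,\langle z_m,y_m\rangle$ records the relations within the tuple $(x,z_1,\ldots,z_m)$ and the labels $y_1,\ldots,y_m$.

**Lemma 1.** *Draw a random admissible source, with patterns of one fixed kind. From it draw a test point $x$ and $N$ independent $m$-samples. If every rule that guesses $c(x)$ from the $N$ views errs with probability at least $b$, then $R(\mathcal P,m,N)\ge b$.*

**Proof:** Fix a system, $\gamma>0$ and $n>m$. Extend the learners arbitrarily to samples that cannot occur. Partition the distributions on $\Sigma$ into finitely many cells of total variation diameter at most $\gamma$. At a point $x$, the fuser is a table of probabilities indexed by $\Sigma^N$. Partition these tables into finitely many cells of diameter at most $\gamma$ in the maximum norm.

We claim that all patterns of size $n$ can be placed with the following two properties. The cell of the fuser's table is the same at all placed points. Also, for distinct $x,z_1,\ldots,z_m$ in a placed pattern, the cell of the distribution of $h_i(x)$ depends only on $i$ and the view.

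For graph patterns we use the theorem of Nešetřil and Rödl [13]. Given finite ordered graphs $A,B$ and a number of colors, it provides a finite ordered graph $C$ with this property: every coloring of the induced copies of $A$ in $C$ is constant within some induced copy of $B$. Take $B$ to contain all patterns of size $n$, and iterate the theorem over all $A$ with $1$ or $m+1$ vertices. Embed the resulting graph in $X$.

Color a vertex by the cell of the fuser's table. Color an $(m+1)$-set by the list of the learners' cells, over all $i$, all enumerations of the set as $(x,z_1,\ldots,z_m)$, and all sample labels. A copy of $B$ on which all these colorings are constant proves the claim.

For plane patterns, color the subsets of $\{3,9,27,\ldots\}$ of sizes $2$ and $2m+2$ by the same data. Use the smaller half of a subset as first coordinates and the larger half as second coordinates, and list all ways of pairing them. Ramsey's theorem gives a set of size $2n$ that is homogeneous for both colorings. Place each pattern using its lower and upper halves.

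Now draw the source and $n$ independent points from it, and place them as above. This gives a random task of $\mathcal P$. When the system is run on it, the $Nm+1$ draws are distinct except with probability at most $(Nm+1)^2/n$. Given that they are distinct, they are distributed as independent draws from the source. The output of the system is then within total variation distance $(N+1)\gamma$ of a fixed randomized function of the $N$ views.

Some task therefore has error at least $b-(N+1)\gamma-(Nm+1)^2/n$. Let $\gamma\to0$ and $n\to\infty$. QED

In each application, a uniform sign $\omega$ will be the label of a designated set of test points. If the distributions of the observations for $\omega=+1$ and $\omega=-1$ have total variation distance at most $\Delta$, then any guess of $\omega$ errs with probability at least $(1-\Delta)/2$.

Two of our sources use Uhrig's partition of the unit interval [18]. For a positive integer $M$ and $1\le j\le M$, put

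$$a=\frac{\pi}{2M},\qquad\theta_j=(2j-1)a,\qquad p_j=\sin a\,\sin\theta_j,\qquad s_j=(-1)^{j-1}. \tag{4.1}$$

The partial sums of the $p_j$ are $t_j=\sin^2(ja)$, with $t_0=0$. Thus the $p_j$ sum to one, and $p_1=\sin^2a\ge1/M^2$.

## 5. FUSION UNDER RESTRICTED DISTRIBUTIONS

Let $X$ be the vertex set of the disjoint union of all finite graphs. The problem $\mathcal G$ consists of the noise-free tasks with finite support that satisfy the following condition: the support can be listed so that two points are adjacent exactly when the later one is positive. Thus the support induces a threshold graph. The learners know the graph on $X$, but not the support or its listing.

Two adjacent points cannot both be negative, and two nonadjacent points cannot both be positive. Hence $\mathcal G$ has VC dimension one. Partial classes arising from the clique versus independent set problem are also used in [2].

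**Theorem 2.** *For every $m\ge1$:*

*(i) The floor satisfies*

$$\frac12\sin^2\frac{\pi}{2m+2}\ \le\ R(\mathcal G,m)\ \le\ \sin^2\frac{\pi}{2m+2}.$$

*(ii) If $\lceil\log_2 2N\rceil\le m$, then*

$$R(\mathcal G,m,N)\ge\frac1{8em\lceil\log_2 2N\rceil}.$$

**Proof:** *Lower bound in (i).* Use (4.1) with $M=m+1$, and draw a uniform sign $\omega$. A point of the source is a uniform pair $(t,\xi)\in[0,1]^2$. Its label is $\omega s_j$ when $t_{j-1}<t<t_j$. Two points are adjacent exactly when the one with larger $t$ is positive. The linear order of the pattern is the order of $\xi$. Listing the points by $t$ shows that the source is admissible.

Fix a test point $x$ with $t<t_1$, so that $c(x)=\omega$. Then $x$ is adjacent to a sample point $z$ exactly when $z$ is positive. If $z$ has larger $t$, this is the definition. Otherwise $z$ is also in the first interval and has the same label as $x$.

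The view is therefore determined by three independent objects: the sample's $\xi$-coordinates, the permutation that sorts the sample by $t$, and the word of labels in that sorted order. Only the word involves $\omega$. With noncommuting variables $Y_{+1},Y_{-1}$, the probability of a word $b_1\cdots b_m$ is $m!$ times the coefficient of $Y_{b_1}\cdots Y_{b_m}$ in

$$\prod_{j=1}^M\exp(p_jY_{\omega s_j}). \tag{5.1}$$

Apply Lemma A.1 with $G(\theta,s)=\exp(\sin a\,\sin\theta\;Y_s)$, $D=1$ and $k=m$. It shows that this coefficient does not depend on $\omega$.

Given $x$ and $\omega$, the $N$ views are independent, so their joint distribution does not depend on $\omega$ either. Lemma 1 applies with $b=t_1/2$.

*Part (ii).* Take $M=\lceil\log_2 2N\rceil$ and $\rho=M/(2em)$. Scale the partition to $[0,\rho]$ and label all remaining points positive. Fix a test point in the first interval, which has length at least $\rho/M^2$.

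Condition on which sample points have $t\le\rho$. If there are fewer than $M$ of them, the preceding argument gives the same distribution of the view for both signs. The probability that there are at least $M$ is at most

$$\binom mM\rho^M\le2^{-M}\le\frac1{2N}.$$

The two distributions of all $N$ views thus have distance at most $1/2$. Lemma 1 applies with $b=\rho/(4M^2)=1/(8emM)$.

*Upper bound in (i).* Again take $M=m+1$. Lay out the support of a task along $[0,1]$ in its listed order, giving each point an interval whose length is its probability. Let $f(t)$ be the resulting label function.

Adjacency reveals the order of any two oppositely labeled points, so a learner can compute the sorted word of its $m$ labels. The $k$th letter has mean $\int fB_k$, where $B_k$ is the density of the $k$th uniform order statistic. These densities span the polynomials of degree less than $m$. Hence there is a function $Z$ of the word such that, for every $f$,

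$$E[Z]=\int_0^1 f(t)q(t)\,dt,\qquad q(t)=\prod_{j=2}^m(t_j-t).$$

The two opposite labelings in (5.1) have the same distribution of words, so this integral is zero for them. The sign of $q$ is $s_1$ on the first interval and $-s_j$ on the $j$th interval for $j\ge2$. Consequently,

$$\int_0^{t_1}q=\int_{t_1}^1|q|. \tag{5.2}$$

Choose $0<\gamma<t_2-t_1$ and put $\lambda=\frac12\int_{t_1}^{t_1+\gamma}q$. Since $|q|\le1$, we have $0<\lambda\le\gamma$. If $f=+1$ on $[0,t_1+\gamma]$ except on a set of measure at most $\lambda$, then (5.2) gives

$$E[Z]\ge4\lambda-2\lambda=2\lambda. \tag{5.3}$$

Call an example $\langle z,y\rangle$ with $z\ne x$ a *witness* if it is negative and adjacent to $x$, or positive and nonadjacent to $x$. A witness must precede $x$ in the listing, and it proves that $c(x)=-y$. Conversely, every earlier point of the opposite label is a witness.

Each learner reports $Z$, together with the label proved by a witness if it has one. The fuser uses a proved label when available. Otherwise it uses the sign of the average of the $Z$'s.

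Let $W$ be the set of support points whose earlier, oppositely labeled points have total probability at most $\lambda$. Outside $W$, the system errs with probability at most $(1-\lambda)^N$.

By symmetry, suppose that the last point of $W$ is positive, and let its interval end at $\tau$. The interval $[0,\tau]$ contains all of $W$, and its negative part has measure at most $\lambda$. If $\tau\le t_1+\gamma$, then $W$ contributes at most $t_1+\gamma$ to the error. Otherwise (5.3) holds, and by Hoeffding's inequality $W$ contributes at most $\lambda+o(1)$, uniformly over tasks as $N\to\infty$. Letting $\gamma\to0$ gives $R(\mathcal G,m)\le t_1$. QED

By Theorems 1 and 2, for every fixed $d\ge1$, the largest floor among noise-free problems of VC dimension at most $d$ on countable domains is $m^{-2+o(1)}$. Part (ii) shows that reaching error $1/(km)$ on $\mathcal G$ requires a number of learners exponential in $k$.

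## 6. FUSION OF HALFSPACE LEARNERS

In Section 5, the order visible to the learners was independent of the order that determined the labels. In a geometric problem, the learners can also measure where the test point lies among its neighbors. We give two ways of overcoming this.

### 6.1 HALFPLANES WITH BOUNDED NOISE

Let $\mathcal H_2^\eta$ consist of all tasks on $\Re^2$ whose target is a halfplane and whose noise rates are at most $\eta$. This is often called Massart noise. The distribution $P_X$ is unrestricted.

**Theorem 3.** *For $0<\eta<1/2$ and every $m\ge1$,*

$$R(\mathcal H_2^\eta,m)\ge\frac{\eta}{6(4m+1)^6}.$$

**Proof:** Use (4.1) with $M=4m+1$. Put $g(\theta)=\cos a-\cos\theta$ and $g_j=g(\theta_j)$. Then

$$0=g_1<g_2<\cdots<g_M\le2,\qquad g_2=2\sin a\,\sin2a\ge4/M^2.$$

Let $\kappa=\eta g_2\le1$.

*The source.* Define a reference distribution by drawing, independently, indices $I,J$ with probabilities $p_j$, a uniform $r\in(0,1)$, and uniform signs $\sigma,\sigma'$. The point has coordinates

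$$u=2I+\sigma r,\qquad v=2J+\sigma'(1-r).$$

Its support is an $M\times M$ array of diamond-shaped curves. The coordinates $u$ and $v$ give the two orders of the pattern.

Draw a uniform sign $\omega$ and write $K=\max(I,J)$. In the source, examples with label $y$ have density $w_y/Z$ relative to the reference distribution, where

$$w_{+1}=\kappa\,\mathbf 1[\omega s_K=+1],\qquad w_{-1}=\kappa\,\mathbf 1[\omega s_K=-1]+g_K. \tag{6.1}$$

The normalizing constant is $Z=\kappa+E[g_K]\le3$. Neither $Z$ nor the distribution of unlabeled points depends on $\omega$.

The target is $\omega$ when $K=1$ and $-1$ elsewhere. The noise rate is zero when $K=1$, and at most $\kappa/(\kappa+g_2)\le\eta$ elsewhere.

To check admissibility, consider any placement. Let $u^*,v^*$ be the largest placed coordinates among points with $K=1$. Every other point has placed first coordinate at least $3u^*$ or placed second coordinate at least $3v^*$. The halfplane $u/u^*+v/v^*\le2$ therefore contains exactly the points with $K=1$. If there are no such points, or if $\omega=-1$, use a halfplane that misses the grid.

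Our designated test points are those with $K=1$ and $\sigma=\sigma'=-1$. They have label $\omega$ and total probability

$$\frac{p_1^2\kappa}{4Z}\ge\frac{\eta}{3M^6}.$$

Fix one of them, $x=(2-r_0,\,1+r_0)$. By Lemma 1, it suffices to prove that each view has the same probability for both values of $\omega$.

A point to the left of $x$ has $I=1$ and $r>r_0$. A point below $x$ has $J=1$ and $r<r_0$. Hence

$$\text{no point is both to the left of and below }x. \tag{6.2}$$

*Separating the test point.* For distinct reals $x_0,\ldots,x_n$,

$$\mathbf 1[x_0<\cdots<x_n]=\sum_{j=0}^n(-1)^j\,\mathbf 1[x_j<\cdots<x_0]\,\mathbf 1[x_{j+1}<\cdots<x_n], \tag{6.3}$$

where a chain with at most one element imposes no condition. Indeed, let $b_j=\mathbf 1[x_j<\cdots<x_0]\,\mathbf 1[x_j<\cdots<x_n]$ and $b_{n+1}=0$. The $j$th product in (6.3) equals $b_j+b_{j+1}$, so the sum telescopes to $b_0$.

Apply (6.3) to the first coordinates of $x$ and of the points that the view puts to its right. It expresses the indicator of the prescribed horizontal order as a signed sum of products $\phi\psi$. Each product has an associated set $A\subseteq\{1,\ldots,m\}$ with these properties:

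- $\phi$ depends only on $(u_k)_{k\in A}$, and vanishes unless all these points are to the left of $x$.
- $\psi$ depends only on the relative order of $(u_k)_{k\notin A}$.

Expand the vertical order in the same way, with products $\phi'\psi'$ and sets $A'$. The probability of the view is then $Z^{-m}$ times a signed sum of reference expectations

$$E\left[\phi\,\phi'\,\psi\,\psi'\prod_{k=1}^mw_{y_k}(z_k)\right]. \tag{6.4}$$

By (6.2), only terms with $A\cap A'=\emptyset$ survive. We show that each of them is independent of $\omega$.

*Reduction to one sorted list.* Condition on $r_1,\ldots,r_m$, on $(I_k,\sigma_k)$ for $k\in A$, and on $(J_k,\sigma'_k)$ for $k\in A'$. The reference distribution of these variables does not involve $\omega$. They determine $\phi\phi'$, and if $\phi\phi'\ne0$, all the conditioned indices equal $1$.

Call the remaining $n\le2m$ coordinates *free*. A free coordinate $e$ has value $2j_e\pm\rho_e$, where $\rho_e$ is one of the known numbers $r_k$ or $1-r_k$. The indices $j_e$ and the signs are independent, with probabilities $p_j$ and $1/2$. Almost surely the $\rho_e$ are distinct, and we number them so that $\rho_1>\cdots>\rho_n$.

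Since $A\cap A'=\emptyset$, every sample point has a free coordinate. Since the conditioned indices equal $1$, its value of $K$ is the index $j_e$ of its largest free coordinate.

Sort all free coordinates, horizontal and vertical together, into one list. The order of this list determines $\psi\psi'$ and identifies the largest free coordinate $e$ of each point. By (6.1), the weight of that point is an affine function of $g_{j_e}$, with coefficients determined by its label and $\omega s_{j_e}$.

The conditional expectation in (6.4) is therefore a linear combination, with coefficients independent of $\omega$, of the numbers

$$E\left[\mathbf 1[\text{the list is }e_1,\ldots,e_n]\prod_{l=1}^n\mathbf 1[\omega s_{j_{e_l}}=b_l]\;g_{j_{e_l}}^{\,i_l}\right], \tag{6.5}$$

where $b_l\in\{-1,+1\}$, $i_l\in\{0,1\}$, and a zeroth power is $1$.

*Cancellation.* Introduce noncommuting variables $Y_{e,b,i}$, and put

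$$H_e(\theta,s)=\exp\!\Big(\tfrac12\sin a\,\sin\theta\,\big(Y_{e,s,0}+g(\theta)Y_{e,s,1}\big)\Big),\qquad G=H_1\cdots H_nH_n\cdots H_1.$$

The possible coordinate values with index $j$ are

$$2j-\rho_1<\cdots<2j-\rho_n<2j+\rho_n<\cdots<2j+\rho_1,$$

and each is taken by its coordinate with probability $p_j/2$. The factors $H_e$ in $\prod_jG(\theta_j,\omega s_j)$ thus correspond to all possible values in increasing order. Expanding this product shows that (6.5) is its coefficient of $Y_{e_1,b_1,i_1}\cdots Y_{e_n,b_n,i_n}$.

Replacing $\theta$ by $-\theta$ inverts each $H_e$. Since the product defining $G$ is a palindrome, this also inverts $G$. The coefficients of degree $l$ in $G$ are trigonometric polynomials of degree at most $2l$. Lemma A.1 applies with $D=2$ and $k=2m$, because $4m<M$. Hence (6.5) does not depend on $\omega$, and neither does the probability of the view. QED

For fixed $\eta$, a single learner that minimizes empirical error already achieves error $O(m^{-1/2})$; see [12] for sharper rates. The floor for noisy halfplanes therefore lies between two inverse powers of $m$.

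### 6.2 HALFSPACES WITHOUT NOISE

Let $\mathcal H_3$ consist of all noise-free tasks on $\Re^3$ whose target is a halfspace. Here we conceal the neighborhood of the test point by randomizing the rest of the distribution.

**Theorem 4.** *For every $m\ge1$, we have $R(\mathcal H_3,m)\ge4^{-m-3}$.*

**Proof:** Identify the grid point $(u,v)$ with $(u,v,uv)\in\Re^3$. Every labeling of the form

$$\operatorname{sign}\big((u-u^*)(v-v^*)\big) \tag{6.6}$$

is then given by a halfspace.

A *direction* is a vector $\delta\in\{-1,+1\}^2$. A *path* is a finite sequence of directions $\delta^1,\ldots,\delta^n$ with nonnegative durations $\ell_1,\ldots,\ell_n$. Its *signature* [4] is $\prod_i\exp(\ell_iY_{\delta^i})$, computed in four noncommuting variables with terms of degree above $m$ discarded. Let $\Gamma_\ell$ be the set of signatures of paths of total duration $\ell$. Lemma A.2 provides a probability measure $\nu_\ell$ on $\Gamma_\ell$.

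Put $\epsilon=4^{-m-2}$. Independently draw a uniform sign $\omega$ and a signature $S$ from $\nu_{1-\epsilon}$. Choose a path with signature $S$. For a measurable choice, take the first possible sequence of directions in a fixed enumeration, and then the lexicographically least durations.

To draw a point of the source, take $t$ uniform in $[0,1]$.

- If $t\le\epsilon$, take the *central* point $(t,\omega t)$, with label $\omega$.
- If $t>\epsilon$, take the *outer* point $t\delta$, with label $\delta_1\delta_2$, where $\delta$ is the direction of the path at time $t-\epsilon$.

These labels agree with (6.6) when $(u^*,v^*)$ is any central point that was not drawn. A placement preserves both coordinate orders, so it also admits thresholds $u^*,v^*$ that give these labels. The source is therefore admissible.

Let the test point be central, say $x=(t_0,\omega t_0)$. List the sample as follows: first the central points with $t<t_0$, then those with $t>t_0$, each group by increasing distance from $x$, and finally the outer points by increasing $t$. Record the quadrant of each point relative to $x$.

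Two points on the same side of $x$ in a coordinate appear in this list in order of their distance from $x$ in that coordinate. Also, the quadrant determines the label. The view is thus determined by the word of quadrants and an independent uniform permutation. The probabilities of the words are $m!$ times the coefficients of degree $m$ in

$$S'=\exp\big(t_0Y_{(-1,-\omega)}\big)\,\exp\big((\epsilon-t_0)Y_{(1,\omega)}\big)\,S.$$

Hence the joint distribution of the $N$ views depends on $(\omega,t_0,S)$ only through $S'$.

By Lemma A.2, for each $\omega$ and $t_0$, the distribution of $S'$ is within distance $\frac43\,4^m\epsilon=1/12$ of $\nu_1$. Given that $x$ is central, the two distributions of the views are therefore within distance $1/6$. Lemma 1 applies with $b=5\epsilon/12\ge4^{-m-3}$. QED

## 7. CONCLUSIONS

In closed fusion, additional learners cannot in general replace additional examples per learner. For noise-free problems of fixed VC dimension with restricted distributions on countable domains, the worst-case gain is quadratic up to logarithmic factors. Voting achieves it, and no other fusion rule does better. A positive floor also occurs for ordinary halfspaces in $\Re^3$, and a polynomial one for halfplanes with bounded noise.

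Three questions remain open. Theorem 4 gives only an exponentially small floor, and we do not know whether a noise-free class of finite VC dimension with unrestricted distributions can have a polynomial one. We have not determined the exponent for noisy halfplanes. Finally, our lower bounds do not settle the dependence on $d$ in Theorem 1.

## APPENDIX A

In the first lemma, the case $G=\exp(\sin a\,\sin\theta\;Y_s)$ is the universality theorem for Uhrig's sequence [18,20]. Theorem 3 needs the more general statement. We prove it by a change of variables of the kind used in the classical method of averaging.

**Lemma A.1.** *Use the notation (4.1). Work with polynomials in finitely many noncommuting variables, discarding terms of degree above $k$. For real $\theta$ and $s=\pm1$, let $G(\theta,s)$ have constant term $1$ and satisfy:*

*(a) each coefficient of degree $l$ is a trigonometric polynomial in $\theta$ of degree at most $Dl$;*

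*(b) $G(-\theta,s)=G(\theta,s)^{-1}$.*

*If $Dk<M$, then $\prod_{j=1}^MG(\theta_j,\omega s_j)$ is the same for $\omega=+1$ and $\omega=-1$.*

**Proof:** We construct $U(\theta,s)$, with constant term $1$ and property (a), such that

$$U(-\theta,-s)=U(\theta,s) \tag{A.1}$$

and such that

$$V(\theta,s)=U(\theta-a,s)\,G(\theta,s)-U(\theta+a,-s)$$

vanishes. Start with $U=1$, and suppose that $V$ vanishes in degrees below $l\le k$. By (A.1) and (b),

$$V(-\theta,s)=-V(\theta,s)\,G(\theta,s)^{-1}.$$

The part of $V$ of degree $l$ is consequently odd in $\theta$. It has the form

$$\sum_{n=1}^{Dl}(b_n+s\,b'_n)\sin n\theta,$$

where $b_n,b'_n$ are homogeneous of degree $l$ and do not depend on $\theta$ or $s$. Since $0<na<\pi/2$, we may subtract from $U$ the expression

$$\sum_{n=1}^{Dl}\left(b_n\frac{\cos n\theta}{2\sin na}+s\,b'_n\frac{\sin n\theta}{2\cos na}\right).$$

This preserves (a) and (A.1) and leaves lower degrees unchanged. By the addition formulas, it cancels the part of $V$ of degree $l$. After $k$ steps, $V=0$.

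We now have $G(\theta,s)=U(\theta-a,s)^{-1}U(\theta+a,-s)$. Since the signs $s_j$ alternate, the product telescopes to

$$U(0,\omega)^{-1}\,U(\pi,(-1)^M\omega).$$

By (A.1) and periodicity, neither $U(0,s)$ nor $U(\pi,s)$ depends on $s$. QED

The rank argument in the next proof is the standard accessibility argument of control theory [11].

**Lemma A.2.** *There are probability measures $\nu_\ell$ on the sets $\Gamma_\ell$ of Section 6.2, for $\ell>0$, with the following property. If $0<\epsilon<1$, $S_0\in\Gamma_\epsilon$, and $S$ is drawn from $\nu_{1-\epsilon}$, then the distribution of $S_0S$ is within total variation distance $\frac43\,4^m\epsilon$ of $\nu_1$.*

**Proof:** Let $\mathfrak g$ be the Lie algebra generated by the four variables in the truncated algebra. Identify a signature with its logarithm in $\mathfrak g$. Then $\Gamma_\ell$ is a bounded, $\sigma$-compact subset of the hyperplane on which the coefficients of degree one sum to $\ell$. Write $\operatorname{vol}$ for Lebesgue measure on these parallel hyperplanes.

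By the Baker–Campbell–Hausdorff formula, left multiplication by $S_0$ adds to each homogeneous component a function of the lower components. It therefore preserves volume.

Scaling all durations by $\ell$ maps $\Gamma_1$ onto $\Gamma_\ell$ and multiplies the component of degree $l$ by $\ell^l$. By Witt's formula, that component has dimension at most $4^l/l$. Thus

$$\operatorname{vol}(\Gamma_\ell)=\ell^Q\operatorname{vol}(\Gamma_1),\qquad 1\le Q\le\sum_{l=1}^m4^l\le\tfrac43\,4^m. \tag{A.2}$$

We next show that these volumes are positive. Consider the maps $\Phi(\ell_1,\ldots,\ell_n)=\prod_i\exp(\ell_iY_{\delta^i})$. Among all sequences of directions and all positive durations, choose one for which the differential has the largest rank. Let $W\subseteq\mathfrak g$ be the image of $\Phi^{-1}d\Phi$ there.

Appending a factor $e^{tY}$, where $t>0$ and $Y$ is a generator, replaces $W$ by $e^{-tY}We^{tY}+\Re Y$. Maximality forces $Y\in W$, and the new space is again of maximal dimension. Repeating the argument shows that $W$ contains

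$$e^{t_1Y_1}\cdots e^{t_kY_k}\,Y\,e^{-t_kY_k}\cdots e^{-t_1Y_1}$$

for all generators $Y,Y_1,\ldots,Y_k$ and all positive $t_i$. This expression is a polynomial in the $t_i$, so $W$ contains its coefficient $[Y_1,[\ldots,[Y_k,Y]\ldots]]$. These brackets and the generators span $\mathfrak g$, so $W=\mathfrak g$.

The union of the sets $\Gamma_\ell$ therefore has nonempty interior. Fubini's theorem and (A.2) give $\operatorname{vol}(\Gamma_\ell)>0$ for every $\ell>0$.

Let $\nu_\ell$ be normalized volume on $\Gamma_\ell$. Then $S_0S$ is uniform on a subset of $\Gamma_1$ of relative volume $(1-\epsilon)^Q\ge1-Q\epsilon$. Its distance from $\nu_1$ is at most $Q\epsilon$. QED
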